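\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title[A short proof of a modified log-Sobolev inequality]{A short proof of the modified log-Sobolev inequality for a compact pure jump Markov process with degenerate jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{modified log-Sobolev inequality, spiking neurons, pure jump Markov processes, path method}
\subjclass[2020]{60K35, 60J27, 26D10}

\begin{abstract}
We give a short proof of Papageorgiou's modified log-Sobolev inequality for a finite network of spiking neurons with bounded potentials and spiking rates bounded away from zero, started in the support of its invariant measure. The proof iterates an elementary inequality between three numbers along shortest paths. It also gives a stronger statement: the two additional jump terms of the original inequality disappear, and the cubic polynomial in the time $t$ is replaced by $C\min\{t,1\}$, where $C$ depends only on the network.
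\end{abstract}

\maketitle

\section{Introduction}

This note concerns a pure jump Markov process (PJMP) derived from the neuron model of Galves and L\"ocherbach \cite{G-L}. Its jumps are called degenerate because a neuron that spikes is sent to zero, whatever its position was.

Hodara and Papageorgiou \cite{H-P} proved Poincar\'e type inequalities for the semigroup $P_t$ of this process. Papageorgiou \cite{P} then studied the modified log-Sobolev inequality
\begin{equation}\label{standard}
P_t(f\log f)-P_tf\log P_tf\leq C(t)\,P_t\left(\frac{\Gamma(f,f)}{f}\right)
\end{equation}
for starting points in the support of the invariant measure. The main result there, \cite[Theorem 1.1]{P}, is a version of \eqref{standard} with a cubic polynomial $C(t)$ and two more terms on the right, which involve $\Gamma(f,f)$ after one and after two spikes. The form \eqref{standard} itself is obtained in \cite[Corollary 1.2]{P} for equal weights and for functions of one neuron that are decreasing and convex, or increasing and concave.

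Our purpose is to give a simpler proof of that main result. Under the same hypotheses, the argument yields \eqref{standard} for every nonnegative function, with $C(t)=C\min\{t,1\}$.

\subsection{The model.}
Fix a number of neurons $N>1$, a maximal potential $m>0$, weights $W_{j\to i}>0$ for $j\neq i$, and a measurable intensity function $\phi:\R_+\to\R_+$. The vector of membrane potentials $X_t=(X^1_t,\dots,X^N_t)$ is the Markov process on $[0,m]^N$ with generator
\begin{equation}\label{gen}
\Ge f(x)=\sum_{j=1}^N\phi(x^j)\left[f(\Delta_j(x))-f(x)\right],
\end{equation}
where a spike of neuron $j$ acts by
\begin{equation}\label{jump}
(\Delta_j(x))^i=
\begin{cases}
0 & \text{if } i=j,\\
x^i+W_{j\to i} & \text{if } i\neq j \text{ and } x^i+W_{j\to i}\leq m,\\
x^i & \text{otherwise.}
\end{cases}
\end{equation}
As in \cite{P}, the intensity is bounded from below:
\begin{equation}\label{lower}
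\phi\geq\delta_0\quad\text{for some constant }\delta_0>0.
\end{equation}

\subsection{Main results.}
Write $P_tf(x)=\E^xf(X_t)$. Let $\mu$ be the invariant probability measure and let
\[
D=\{x\in[0,m]^N:\mu(x)>0\}
\]
be its support, which is finite (see Lemma \ref{support}). The carr\'e du champ of $\Ge$ is
\[
\Gamma(f,f)(x)=\frac12\sum_{j=1}^N\phi(x^j)\left[f(\Delta_j(x))-f(x)\right]^2,
\]
and the entropy of $f\geq0$ under the law of $X_t$ is
\[
\Ent_{t,x}(f)=P_t(f\log f)(x)-P_tf(x)\log P_tf(x).
\]
We use the conventions $0\log0=0$, $0/0=0$ and $c/0=\infty$ for $c>0$.

\begin{theorem}\label{main}
For the process \eqref{gen}--\eqref{lower} there is a constant $C>0$, depending only on $N$, $m$, $\phi$ and the weights, such that for all $x\in D$, $t\geq0$ and $f\geq0$,
\[
\Ent_{t,x}(f)\leq C\min\{t,1\}\,P_t\left(\frac{\Gamma(f,f)}{f}\right)(x).
\]
\end{theorem}

The main theorem of \cite{P} is an immediate consequence.

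\begin{corollary}[{\cite[Theorem 1.1]{P}}]\label{original}
For the process \eqref{gen}--\eqref{lower} there is an increasing polynomial $\delta(t)$ of degree three, with $\delta(0)=0$, such that for all $x\in D$, $t\geq0$ and $f\geq0$,
\begin{align*}
\Ent_{t,x}(f)\leq{}&\delta(t)P_t\left(\frac{\Gamma(f,f)}{f}\right)(x)
+\delta(t)\sum_{j=1}^NP_t\left(\frac{\Gamma(f,f)\circ\Delta_j}{f}\right)(x)\\
&+\delta(t)\sum_{i,j=1}^NP_t\left(\frac{\Gamma(f,f)\circ\Delta_i\circ\Delta_j}{f}\right)(x).
\end{align*}
\end{corollary}

Like the constants in \cite{P}, ours involves the size of $D$ and bounds on the transition probabilities. No uniformity in $N$ is claimed.

The proof in \cite{P}, the only earlier one we know of, follows the semigroup method (see \cite{A-L}). It differentiates $P_s(P_{t-s}f\log P_{t-s}f)$ in $s$, and must then remove $P_{t-s}$ both from the carr\'e du champ and from a denominator. These two steps take six lemmas and produce the additional terms. Here neither step is needed. We compare $f(X_t)$ with its initial value $f(x)$ along a shortest sequence of spikes from $x$ to $X_t$. The factor $\min\{t,1\}$ appears because, for small $t$, the end of such a sequence is less likely than each earlier state by a factor $O(t)$.

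The ingredients have well-known antecedents. Replacing the mean in an entropy by another constant is the device of Holley and Stroock \cite{H-S}. Path arguments go back to \cite{J-S} and \cite{D-S}, and were developed for log-Sobolev and modified log-Sobolev inequalities at equilibrium in \cite{D-SC}, \cite{R} and \cite{T-Y}. The short-time behaviour behind Lemma \ref{kernel} can be found, for symmetric chains, in \cite{K-L} and \cite{S}. Inequality \eqref{three} is a case of Young's inequality, and is a scalar form of the weak triangle inequalities used in information theory (compare \cite{M}). Our contribution is to combine these tools for the law of $X_t$. Log-Sobolev inequalities for finite chains away from equilibrium are also studied in \cite{H-M-S}, with a different energy and with constants that depend on a strictly positive reference measure. In our problem the constant has to tend to zero as that measure collapses to a point.

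Section \ref{proofs} contains the whole proof. Section \ref{remarks} has two remarks, on the time factor and on concentration, that the proof does not use.

\section{Proof of the modified log-Sobolev inequality.}\label{proofs}

\subsection{Technical results.}
We use the following textbook facts on continuous-time chains with finitely many states \cite[Chapters 2 and 3]{No}. Such a chain almost surely enters a closed communicating class. Its transition matrix is $\pi_t=e^{tQ}$, where $Q$ is the rate matrix. If it is irreducible, it has a unique invariant probability measure $\mu$, and for all states $x,y$,
\begin{equation}\label{ergodic}
\pi_t(x,y)>0\ \text{ for }t>0,\qquad\lim_{t\to\infty}\pi_t(x,y)=\mu(y)>0.
\end{equation}

A \emph{path} of length $n\geq0$ is a sequence $x_0,\dots,x_n$ in which each $x_{k+1}$ equals $\Delta_j(x_k)$ for some $j$. The first lemma is treated as standard in \cite[Section 2.1]{P}. We prove it for completeness.

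\begin{lemma}\label{support}
The process \eqref{gen}--\eqref{lower} has a unique invariant probability measure. The set $D$ is finite and stable under every $\Delta_j$, and the process is irreducible on $D$.
\end{lemma}

\begin{proof}
Let $R(x)$ be the set of ends of paths starting at $x$. The $i$-th coordinate of a point of $R(x)$ is at most $m$ and is obtained by adding weights to $x^i$ or to $0$. The weights are positive, so $R(x)$ is finite.

The $i$-th coordinate of $\Delta_j(x)$ depends only on $x^i$, and it vanishes if $j=i$. Hence the point $o=\Delta_N\circ\dots\circ\Delta_1(x)$ does not depend on $x$. Since all rates are positive, the process started at any $x$ is a finite chain on $R(x)$ whose only closed class is $R(o)$. Thus $\Prob^x(X_t\in R(o))\to1$, and by dominated convergence every invariant probability measure is carried by $R(o)$. The facts above, applied to the irreducible chain on $R(o)$, show that $\mu$ exists, that it is unique and that $D=R(o)$.
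\end{proof}

From now on $Q$ is the rate matrix of the process on $D$, and $\pi_t(x,y)=\Prob^x(X_t=y)$. For $x,y\in D$, let $d(x,y)$ be the least length of a path from $x$ to $y$.

\begin{lemma}\label{kernel}
There is a constant $K>0$ such that for all $t>0$ and all $x,y,z\in D$ with $d(x,z)<d(x,y)$,
\[
\pi_t(x,y)\leq K\min\{t,1\}\,\pi_t(x,z).
\]
\end{lemma}

\begin{proof}
Let $w\in D$ and $n=d(x,w)$. Then $Q^k(x,w)=0$ for $k<n$. Moreover $Q^n(x,w)>0$, since it is the sum over the shortest paths from $x$ to $w$ of the products of their rates. The series for $e^{tQ}$ therefore gives $\pi_t(x,w)\sim Q^n(x,w)\,t^n/n!$ as $t\to0$. Taking $w=y$ and $w=z$, we see that the ratio
\[
\frac{\pi_t(x,y)}{\min\{t,1\}\,\pi_t(x,z)}
\]
stays bounded as $t\to0$. By \eqref{ergodic} it is continuous on $(0,\infty)$ and has a finite limit as $t\to\infty$. Hence it is bounded, and there are only finitely many triples $x,y,z$.
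\end{proof}

\subsection{Entropy along a path.}
For $a,b>0$ put
\[
h(a,b)=b\log\frac ba-b+a.
\]
Then $h(a,a)=0$, and $h\geq0$ because $\log u\geq1-1/u$.

\begin{lemma}\label{chain}
For all positive numbers $a_0,\dots,a_n$,
\[
h(a_0,a_n)\leq\sum_{k=0}^{n-1}2^k\,\frac{(a_{k+1}-a_k)^2}{a_k}.
\]
\end{lemma}

\begin{proof}
For $a,b,c>0$, expanding the terms gives
\[
\frac{(b-a)^2}{a}+2h(b,c)-h(a,c)=c\log\frac{ac}{b^2}-c+\frac{b^2}{a}=h\left(\frac{b^2}{a},c\right)\geq0,
\]
that is,
\begin{equation}\label{three}
h(a,c)\leq\frac{(b-a)^2}{a}+2h(b,c).
\end{equation}
Apply this to $(a,b,c)=(a_k,a_{k+1},a_n)$ for $k=0,\dots,n-1$ in turn, and use $h(a_n,a_n)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}.}
The entropy vanishes at $t=0$, so let $t>0$. We may assume $f>0$, since the general case follows by applying the result to $f+\varepsilon$ and letting $\varepsilon\downarrow0$. Fix $x\in D$ and put $g=\Gamma(f,f)/f$. By the definition of $h$,
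\begin{equation}\label{recentre}
\begin{aligned}
\Ent_{t,x}(f)&=\sum_{y\in D}\pi_t(x,y)\,h(f(x),f(y))-h(f(x),P_tf(x))\\
&\leq\sum_{y\in D}\pi_t(x,y)\,h(f(x),f(y)).
\end{aligned}
\end{equation}

Given $y\in D$, choose a shortest path $x=x_0,\dots,x_n=y$. Its points are distinct, so $n<|D|$, and $d(x,x_k)=k<d(x,y)$ for $k<n$. Each step is a spike, so \eqref{lower} gives
\[
\frac{(f(x_{k+1})-f(x_k))^2}{f(x_k)}\leq\frac{2}{\delta_0}\,g(x_k).
\]
Using Lemma \ref{chain}, then Lemma \ref{kernel}, and then the fact that the $x_k$ are distinct, we obtain
\begin{align*}
\pi_t(x,y)\,h(f(x),f(y))
&\leq\frac{2^{|D|}}{\delta_0}\sum_{k=0}^{n-1}\pi_t(x,y)\,g(x_k)\\
&\leq\frac{2^{|D|}K}{\delta_0}\min\{t,1\}\sum_{k=0}^{n-1}\pi_t(x,x_k)\,g(x_k)\\
&\leq\frac{2^{|D|}K}{\delta_0}\min\{t,1\}\,P_tg(x).
\end{align*}
Summing over $y$ in \eqref{recentre} proves the theorem with $C=|D|\,2^{|D|}K/\delta_0$. \qed

\subsection{Proof of Corollary \ref{original}.}
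Take $\delta(t)=C(t+t^3)$. This is an increasing polynomial of degree three with $\delta(0)=0$ and $\delta(t)\geq C\min\{t,1\}$ for $t\geq0$. By Theorem \ref{main} the first term on the right already bounds the entropy, and the other two terms are nonnegative. \qed

\section{Remarks on the time factor and on concentration.}\label{remarks}

\subsection{The time factor.}
If $|D|\geq2$, the order $\min\{t,1\}$ in Theorem \ref{main} cannot be improved. Fix $x\in D$, let $f=1$ at $x$ and $f=2$ elsewhere, and put $p=1-\pi_t(x,x)$. Then
\[
\Ent_{t,x}(f)=2p\log2-(1+p)\log(1+p).
\]
This is asymptotic to $(2\log2-1)|Q(x,x)|\,t$ as $t\to0$ and has a positive limit as $t\to\infty$, while $P_t(\Gamma(f,f)/f)(x)$ is bounded in $t$.

\subsection{Empirical approximations.}
The concentration estimates of \cite{P} are separate statements, which we do not reprove. One of them, \cite[Theorem 1.4]{P}, bounds the probability that an average over $n$ observation times in $[0,T]$ deviates by $\epsilon$ from its mean by $Ge^{-\epsilon n}$. In general this cannot hold with $G$ independent of $n$.

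Indeed, let $x\in D$ and let $t_k\uparrow\tau\in(0,T]$ fast enough for the summability condition of that theorem to hold. Almost surely there is no jump at $\tau$, so $X_{t_k}=X_\tau$ for all large $k$, and
\[
A_n:=\frac1n\sum_{k=1}^n\left(X^i_{t_k}-\E^xX^i_{t_k}\right)\longrightarrow X^i_\tau-\E^xX^i_\tau.
\]
Suppose $W_{j\to i}\leq m$ for some $j\neq i$. By \eqref{ergodic}, applied to the states $\Delta_i(x)$ and $\Delta_j(\Delta_i(x))$, the variable $X^i_\tau$ takes each of the values $0$ and $W_{j\to i}$ with positive probability. Hence $\liminf_n\Prob^x(|A_n|\geq\epsilon)>0$ for all small $\epsilon>0$.

\end{document}
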